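# A Short Proof of the Characterization of 2×2-Decomposable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni, Gentile and Hungerford characterize the sums of positive semidefinite 2×2 principal blocks by a semidefinite condition, by weak scaled diagonal dominance and, when the diagonal is positive, by a spectral radius bound. We give a short, self-contained proof of their theorem. The only difficult implication follows by induction from one step of Gaussian elimination, with no appeal to the Perron–Frobenius Theorem and no reduction to irreducible matrices. When a decomposition exists, the proof constructs one in $O(n^3)$ arithmetic operations and comparisons. We also obtain a short proof of the uniqueness criterion for matrices of order $n\ge3$.

**Keywords:** *Matrix Decomposition, Scaled Diagonal Dominance, Factor Width, Gaussian Elimination.*

## 1 Introduction

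Consider a convex quadratic program with objective $x^TQx$ and semicontinuous variables. If the objective can be written as

$$x^TQx=\sum_{i<j}\begin{bmatrix}x_i&x_j\end{bmatrix}\Pi^{ij}\begin{bmatrix}x_i\\x_j\end{bmatrix}\tag{1}$$

with positive semidefinite (PSD) 2×2 matrices $\Pi^{ij}$, then the Perspective Reformulation can be applied term by term. This led Frangioni, Gentile and Hungerford to characterize the matrices $Q$ for which (1) is possible [5, Theorem 5.1].

The difficulty in their theorem lies in finding a strictly positive vector that scales $Q$ to a diagonally dominant matrix. In [5], the matrix is split into irreducible components, and a Perron eigenvector is taken in each. However, the scaling vector only has to satisfy a system of linear inequalities, and we show that back substitution solves this system. The same few lines cover singular and reducible matrices. The resulting proof uses nothing beyond the basic properties of symmetric PSD matrices.

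Section 2 discusses the earlier proofs and the origin of the ideas used here. Section 3 proves the theorem and draws its consequences, and Section 4 concludes. The uniqueness criterion is proved in Appendix A.

We write $N=\{1,\dots,n\}$. All matrices are real, and $A\succeq0$ means that $A$ is symmetric and PSD. Absolute values and the relations $\ge$, $>$ are understood entrywise. The diagonal part of $A$ is $diag(A)$, and its spectral radius is $\rho(A)$. A symmetric matrix $A$ is *irreducible* if for every nonempty $J\subsetneq N$ there are $i\in J$ and $j\notin J$ with $A_{ij}\ne0$.

## 2 Related work on scaled diagonal dominance

The equivalence between (1) and scaled diagonal dominance goes back to Boman, Chen, Parekh and Toledo [3, Theorems 8 and 9], who state it in terms of factor width and H-matrices. Ahmadi and Majumdar [1] deduce the block form from that result, and another derivation appears in [11, Corollary 1]. The proof in [5] adapts a Perron–Frobenius argument of Ruozzi and Tatikonda [9, Theorem 11].

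The shortest earlier proof known to us is that of Singh and Nechita [10, Theorem 3.9], which also covers Hermitian matrices. Like [5], it passes from the semidefinite condition to a decomposition in three stages:

1. reduce to an irreducible matrix;
2. invoke the Perron–Frobenius Theorem to obtain a positive eigenvector;
3. rescale, apply a separate lemma on diagonally dominant matrices, and scale back.

Lemma 3.1 below replaces the first two stages, including the proof of the theorem they invoke. The third stage is the computation of [3, 5, 10], which we write as a single formula. The changes of sign and the diagonal congruence in the remaining implications are taken from [5].

The statement of Lemma 3.1 is a known fact about symmetric M-matrices, and elimination is a classical tool for matrices with nonpositive off-diagonal entries. It underlies the inductive proof of the Hawkins–Simon criterion in the nonsingular case [6, 8]. Schur complements of M-matrices go back to Fan [4], and singular LU factorizations are treated in [7] and its references. Pivoting on a row whose off-diagonal part is nonpositive and nonzero is also used for copositive matrices in [2]. Our contribution is the observation that this pivot alone yields the strictly positive vector required by the theorem.

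## 3 Exact 2×2 decompositions by elimination

Throughout, $Q$ is a symmetric matrix of order $n\ge2$ with nonnegative diagonal, as is every PSD matrix of that order. We set

$$D=diag(Q),\qquad V=Q-D,\qquad M=D-|V|.$$

**Definition 3.1** *A* 2×2 decomposition *of $Q$ is a family of 2×2 matrices $\Pi^{ij}\succeq0$, $i<j$, such that (1) holds for all $x$. The matrix $Q$ is* weakly scaled diagonally dominant *(WSDD) if some $d>0$ satisfies $Q_{ii}d_i\ge\sum_{j\ne i}|Q_{ij}|d_j$ for all $i\in N$, that is, $Md\ge0$.*

Comparing coefficients in (1) shows that the off-diagonal entry of $\Pi^{ij}$ must be $Q_{ij}$. Write $\pi_i^{ij}=\pi_i^{ji}$ for the diagonal entry belonging to index $i$ in the block of the pair $\{i,j\}$. A symmetric 2×2 matrix is PSD exactly when its diagonal entries and determinant are nonnegative. Thus 2×2 decompositions are the same as solutions of

$$\sum_{j\ne i}\pi_i^{ij}=Q_{ii}\quad(i\in N),\qquad\quad \pi_i^{ij}\ge0,\quad\pi_i^{ij}\pi_j^{ij}\ge Q_{ij}^2\quad(i\ne j).\tag{2}$$

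**Lemma 3.1** *If $A\succeq0$ has nonpositive off-diagonal entries, then $Ad\ge0$ for some $d>0$.*

**Proof:** We use induction on the order of $A$. If $A$ is diagonal, in particular if it has order one, take $d=(1,\dots,1)^T$. Otherwise, after renumbering the indices,

$$A=\begin{bmatrix}a&-b^T\\-b&C\end{bmatrix},\qquad b\ge0,\quad b\ne0.$$

Here $a>0$, because a zero diagonal entry of a PSD matrix lies in a zero row. Put $S=C-bb^T/a$. For every vector $u$,

$$\hat u=\begin{bmatrix}b^Tu/a\\u\end{bmatrix}\qquad\text{satisfies}\qquad A\hat u=\begin{bmatrix}0\\Su\end{bmatrix}.\tag{3}$$

Hence $u^TSu=\hat u^TA\hat u\ge0$, so $S\succeq0$. The off-diagonal entries of $S$ are nonpositive because $b\ge0$. By induction there is $u>0$ with $Su\ge0$. Then $b^Tu>0$, so $d=\hat u$ is positive, and $Ad\ge0$ by (3). □

The following is [5, Theorem 5.1]. The hypothesis $Q\succeq0$ made there is not needed, and a positive diagonal is needed only to state (iii).

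**Theorem 3.1** *Let $Q$ be symmetric of order $n\ge2$ with nonnegative diagonal. Then* (i), (ii) *and* (iv) *below are equivalent. If all $Q_{ii}>0$, they are also equivalent to* (iii).

(i) *$Q$ has a 2×2 decomposition;*

(ii) *$D+|V|\succeq0$ and $D-|V|\succeq0$;*

(iii) *$\rho(B)\le1$, where $B=|I-D^{-1/2}QD^{-1/2}|$;*

(iv) *$Q$ is WSDD.*

**Proof:** (i) $\Rightarrow$ (ii): System (2) does not depend on the signs of the off-diagonal entries of $Q$. So both matrices $D\pm|V|$ have 2×2 decompositions, and they are PSD by (1).

(ii) $\Rightarrow$ (iv): Apply Lemma 3.1 to $M$.

(iv) $\Rightarrow$ (i): Let $d>0$ satisfy $Md\ge0$. For each $i$, split $(Md)_i/d_i$ into $n-1$ nonnegative parts $s_{ij}$, $j\ne i$, and set

$$\pi_i^{ij}=|Q_{ij}|\,\frac{d_j}{d_i}+s_{ij}.\tag{4}$$

These numbers are nonnegative, and their sum over $j\ne i$ is $Q_{ii}$ by the definition of $M$. Moreover, $\pi_i^{ij}\pi_j^{ij}\ge|Q_{ij}|^2(d_j/d_i)(d_i/d_j)=Q_{ij}^2$. So (2) holds.

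(ii) $\Leftrightarrow$ (iii): We have $I\pm B=D^{-1/2}(D\pm|V|)D^{-1/2}$. Thus (ii) says exactly that all eigenvalues of the symmetric matrix $B$ lie in $[-1,1]$. □

The proof is also an algorithm.

**Proposition 3.1** *If $Q$ has a 2×2 decomposition, then one can be computed with $O(n^3)$ additions, subtractions, multiplications, divisions and comparisons. Its entries are rational if those of $Q$ are.*

**Proof:** Applied to $M\succeq0$, the proof of Lemma 3.1 makes at most $n-1$ elimination steps, each costing $O(n^2)$ operations. The back substitutions (3) and formula (4), with each $(Md)_i/d_i$ split into equal parts, cost $O(n^2)$ in total. All these operations preserve rationality. □

For instance, take the matrix of [5, (30)]:

$$Q=\begin{bmatrix}2&2&1\\2&5&1\\1&1&2\end{bmatrix},\qquad M\ \longrightarrow\ \begin{bmatrix}3&-2\\-2&3/2\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}1/6\end{bmatrix}.$$

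Back substitution gives $d=(7/6,\,2/3,\,1)^T$ and $Md=(0,0,1/6)^T$. With $s_{31}=1/6$ and all other $s_{ij}=0$, formula (4) yields

$$\Pi^{12}=\begin{bmatrix}8/7&2\\2&7/2\end{bmatrix},\qquad\Pi^{13}=\begin{bmatrix}6/7&1\\1&4/3\end{bmatrix},\qquad\Pi^{23}=\begin{bmatrix}3/2&1\\1&2/3\end{bmatrix}.$$

**Remark 3.1** The explicit decompositions of [5, Proposition 5.1] are instances of (4). There the diagonal is positive, and one is given $x>0$ with $Bx=\lambda x$, $0<\lambda\le1$, together with numbers $t_i\in[\lambda,1]$. For $d=D^{-1/2}x$ we have $\sum_{j\ne i}|Q_{ij}|d_j/d_i=\lambda Q_{ii}$. The nonnegative numbers

$$s_{ij}=\Big(\frac{t_i}{\lambda}-1\Big)|Q_{ij}|\frac{d_j}{d_i}+\frac{(1-t_i)Q_{ii}}{n-1}$$

therefore sum over $j\ne i$ to $(1-\lambda)Q_{ii}=(Md)_i/d_i$, and (4) becomes [5, (32)].

The vector $d$ also decides uniqueness, whether or not $Q$ is irreducible.

**Corollary 3.1** *Let $Q$ be symmetric of order $n\ge3$ with nonnegative diagonal.*

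(a) *If $d>0$ and $Md\ge0$, then the 2×2 decomposition of $Q$ is unique if and only if $Md=0$.*

(b) *If $Q$ is irreducible with positive diagonal, then it has exactly one 2×2 decomposition if and only if $\rho(B)=1$.*

The proof is in Appendix A. Part (b) is [5, Corollary 5.1] with the restriction $n\ge3$, which is omitted there but is necessary. For $n=2$ the only block is $Q$ itself, so $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ has a unique decomposition although $\rho(B)=1/2$.

## 4 Conclusions

The characterization rests on two formulas: (3) produces the scaling vector, and (4) turns it into a decomposition. Eigenvalues enter only to restate (ii) as (iii), and irreducibility enters only in the spectral form of the uniqueness criterion. In particular, the eigenvector computation of [5] can be replaced by finitely many rational operations.

## A Proof of the uniqueness criterion

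**Proof of Corollary 3.1:** (a) If $(Md)_i>0$ for some $i$, then $(Md)_i/d_i$ can be split into $n-1\ge2$ nonnegative parts in more than one way. Formula (4) then gives distinct decompositions.

Now let $Md=0$, and take any decomposition of $Q$. Replacing the off-diagonal entry of each block by $-|Q_{ij}|$ gives, by (2), a decomposition $\{\Pi_-^{ij}\}$ of $M$. Therefore

$$0=d^TMd=\sum_{i<j}\begin{bmatrix}d_i&d_j\end{bmatrix}\Pi_-^{ij}\begin{bmatrix}d_i\\d_j\end{bmatrix}.$$

Since the blocks are PSD, every term vanishes, and so $\Pi_-^{ij}(d_i,d_j)^T=0$. This says that $\pi_i^{ij}=|Q_{ij}|d_j/d_i$ for all $i\ne j$, which determines the decomposition.

(b) By Theorem 3.1, either condition implies that $\rho(B)\le1$ and that $Md\ge0$ for some $d>0$. Put $w=D^{1/2}d>0$, so that $w-Bw=D^{-1/2}Md\ge0$. By (a), it suffices to show that $Bw=w$ if and only if $\rho(B)=1$.

If $Bw=w$, then $1$ is an eigenvalue, and $\rho(B)=1$. Conversely, let $\rho(B)=1$ and choose $y\ne0$ with $By=\pm y$. The vector $z=|y|$ satisfies $Bz\ge|By|=z$, so

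$$0\le w^T(Bz-z)=z^T(Bw-w)\le0.\tag{5}$$

As $w>0$, this gives $Bz=z$. Hence $B_{ij}=0$ whenever $z_i=0$ and $z_j>0$, and irreducibility forces $z>0$. Now (5) gives $Bw=w$. □
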